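\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lem}[theorem]{\bf Lemma}
\newtheorem{cor}[theorem]{\bf Corollary}
\def\qed{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\pf}{\emph{Proof --} }
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\con}{\operatorname{con}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Tight Bounds on the Trade-off Between Leaders and Robustness in Diffusively Coupled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the Kirchhoff index of an undirected network with $N$ nodes and diameter $D$ can be if at most $k$ leaders must control it under all positive coupling weights. We determine this minimum up to absolute constant factors for all $2\le D\le N-2$ and $2\le k\le N$. When both $k$ and $\rho=N/(kD)$ tend to infinity, we also find the leading constant: the minimum is $(1+o(1))\frac{N}{2k}(N+D^2/\ln\rho)$. The lower bounds hold for every strong structurally controllable network, whether or not its leaders form a zero forcing set, and the upper bounds come from explicit graphs. These results strengthen those of Abbas, Shabbir, Yaz{\i}c{\i}o\u{g}lu and Akber, who designed networks for the single budget $\lceil (N-1)/D\rceil$. We also obtain the order of the minimum Kirchhoff index when the number of leaders is unrestricted, and show that every clique chain needs exactly $N-D$ leaders.
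\end{abstract}

\begin{IEEEkeywords}
Strong structural controllability, Kirchhoff index, extremal networks.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{dding} links to a consensus network makes it less sensitive to noise and to failures, but it can also increase the number of nodes that must receive a control input. A designer with a fixed budget of such leader nodes therefore needs to know how much robustness the budget permits, and which networks provide it.

Abbas, Shabbir, Yaz{\i}c{\i}o\u{g}lu and Akber \cite{ASYA} studied this conflict for networks with $N$ nodes and diameter $D$. They measured robustness by the Kirchhoff index $K_f$ and required strong structural controllability. For $D>2$, they proved that the most robust networks, which are clique chains \cite{Ellens}, need either $N-D-1$ or $N-D$ leaders. They also constructed networks that need at most $\lceil (N-1)/D\rceil$ leaders, and asked whether other networks with that many leaders are more robust.

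In this paper, we treat all budgets. Let $K(N,D,k)$ be the least Kirchhoff index of a network with $N$ nodes and diameter $D$ that at most $k$ leaders control under all positive weights. Put
\[
\rho=\frac{N}{kD},\qquad \psi(x)=\frac{\ln\ln(16+x)}{\ln(16+x)},
\]
and write $f\asymp g$ if $f/g$ lies between two positive absolute constants. For $2\le D\le N-2$, our contributions are as follows.
\begin{enumerate}
\item For $3\le k\le N$, we prove that
\[
K(N,D,k)\asymp \frac{N^2}{k}+\frac{ND^2}{k\ln(2+\rho)}+D^3+ND\,\psi\!\left(\frac{k}{D^2}\right).
\]
With two leaders the logarithm is absent, and $K(N,D,2)\asymp N^2+ND^2$ (Section~\ref{sec:main}).
\item If $k\to\infty$ and $\rho\to\infty$, we prove that $K(N,D,k)=(1+o(1))\frac{N}{2k}(N+D^2/\ln\rho)$ (Section~\ref{sec:main}).
\item We replace the two leader bounds of \cite{ASYA} by exact values. Every clique chain needs $N-D$ leaders, while the minimum over all networks is two (Section~\ref{sec:exact}).
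\item We show that the best Kirchhoff index with $\lceil (N-1)/D\rceil$ leaders has order $ND+D^3$. This is within a constant factor of the unrestricted optimum if $D\ge\sqrt N$. If $D=\lfloor N^\alpha\rfloor$ for a fixed $0<\alpha<1/2$, it is larger by a factor of order $\ln N/\ln\ln N$ (Section~\ref{sec:comp}).
\end{enumerate}
The lower bounds rest on a sparsity property: if $k$ leaders control a network under all positive weights, then any $s$ nodes span at most $ks$ edges.

\subsection{Related Work}
Zero forcing characterizes strong structural controllability when edge weights have arbitrary signs and diagonal entries are free \cite{MZC}. For Laplacian dynamics it is a sufficient condition, and it is implied by the distance condition used in \cite{ASYA}; see \cite{YSAK}. Networks that are as dense as a given zero forcing set allows are studied in \cite{MHM1,ASYK}.

The closest successor of \cite{ASYA} is the work of Patel, Suresh and Abbas \cite{PSA}. They construct edge-maximal graphs with a zero forcing set of size $k\ge2$ and diameter $2\le D\le N/k$, and compare their Kirchhoff indices numerically. In particular, the sufficiency of two leaders for $2\le D\le N/2$ is due to them. The core of our main construction combines their first two designs. Edge-maximality does not show that a Kirchhoff index is near the minimum, and we know of no earlier matching bounds on $K(N,D,k)$.

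Positive weights can make a network controllable when zero forcing fails. Such effects are the subject of sign controllability \cite{Tsat,HRS} and signed zero forcing \cite{GB,MHM2}. Our Lemma~\ref{lem:bal} is a sign condition in this tradition, adapted to the zero row sums of a Laplacian. We derive sparsity from it using Seymour's theorem on hypergraph coloring \cite{Seymour}.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:tools} develops the controllability tools. Section~\ref{sec:exact} gives the exact leader numbers. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:comp} compares leader budgets, and Section~\ref{sec:con} closes with open questions.

\section{Preliminaries, Network Measures and Problem}\label{sec:prelim}
\subsection{Preliminaries}
All graphs $G=(V,E)$ are simple, undirected and connected, with $N\ge2$ nodes. We write $\mathcal N_v$ for the neighborhood of $v$, $d(u,v)$ for distance, and $e(S)$ for the number of edges inside $S\subseteq V$. The class of graphs with $N$ nodes and diameter $D$ is $\mathbb G(N,D)$. To \emph{join} two node sets is to add all edges between them. The Laplacian with weights $w:E\to(0,\infty)$ is $L_w$. With unit weights it is $L$, and $L^+$ is its pseudoinverse. All implied constants are absolute. The function $\psi$ is decreasing on $[0,\infty)$ and takes values in $(0,1)$.

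\subsection{Network Controllability Measure}
A nonempty leader set $V_L$ defines the system $\dot x=-L_wx+\mathcal Bu$, where the columns of $\mathcal B$ are the coordinate vectors $\one_v$, $v\in V_L$. The other nodes are \emph{followers}. The pair $(G,V_L)$ is \emph{strong structurally controllable} (SSC) if this system is controllable for all positive weights. By the Popov--Belevitch--Hautus test, this means that no eigenvector of any $L_w$ vanishes on $V_L$. As in \cite{ASYA}, $k_{min}(G)$ is the least size of such a leader set, and $k_{min}(N,D)$ is its minimum over $\mathbb G(N,D)$.

\subsection{Network Robustness Measure}
The Kirchhoff index is $K_f(G)=N\tr L^+$, and smaller values mean greater robustness. We use standard facts about electrical networks \cite{KR,LP}. The index $K_f$ is the sum of the effective resistances $R(u,v)$ over unordered pairs, and $R(u,v)\le d(u,v)$. The \emph{energy} of a flow is the sum of its squared edge values. By Thomson's principle, for $a\perp\one$ the least energy of a flow with net outflow $a$ is $a^TL^+a$.

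Let $\mu$ be the uniform distribution on a set $U\subseteq V$, and let $R_U(v)=(\one_v-\mu)^TL^+(\one_v-\mu)$. This is the least energy needed to spread one unit from $v$ evenly over $U$. Since $\sum_vR_U(v)=\tr L^++N\mu^TL^+\mu$, we have
\begin{equation}\label{eq:flow}
K_f(G)\le N\sum_{v\in V}R_U(v).
\end{equation}

\subsection{Problem}
We seek
\[
K(N,D,k)=\min\{K_f(G): G\in\mathbb G(N,D),\ k_{min}(G)\le k\}.
\]
The only graphs with $D=1$ and $D=N-1$ are the complete graph and the path, so the range of interest is $2\le D\le N-2$.

\section{Conditions for Strong Structural Controllability}\label{sec:tools}
We first recall a sufficient condition, which certifies our constructions. We then prove the necessary conditions behind our lower bounds.

\subsection{A Sufficient Condition Based on Zero Forcing}
Color the leaders black and the followers white. A black node $v$ with exactly one white neighbor $u$ may \emph{force} $u$ to become black. The leaders form a \emph{zero forcing set} if all nodes can be made black. In that case $(G,V_L)$ is SSC \cite{MZC}: if an eigenvector vanishes on the black nodes, then row $v$ of the eigenvalue equation makes it vanish at $u$. A graph with a zero forcing set of size one is a path. If the least size is two, then it is a graph of two parallel paths, and in particular it is outerplanar \cite{Row}.

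A \emph{sweep} starts with tokens on distinct nodes. At each step, one token moves along an edge to a node that has never been occupied. Every node must be occupied at some time, and every edge not used by a move must have both ends occupied at a common moment. The next lemma restates familiar properties of forcing chains \cite{Barioli,MHM1}.

\begin{lem}\label{lem:sweep}
The starting set of a sweep is a zero forcing set. A sweep run backwards is also a sweep.
\end{lem}
\pf When a token leaves $v$ for $u$, every other neighbor of $v$ has either passed its token to $v$ or been occupied together with $v$. By induction these neighbors and $v$ are black, so $v$ forces $u$. The second claim holds because each node is occupied during a single time interval.\qed

\subsection{An Exact Condition Based on Signs}
A \emph{balanced pair} consists of disjoint sets $P^+,P^-$ of followers, not both empty, such that every node outside $P^+\cup P^-$ has neighbors in both sets or in neither.

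\begin{lem}\label{lem:bal}
The pair $(G,V_L)$ is SSC if and only if it has no balanced pair.
\end{lem}
\pf If an eigenvector of $L_w$ vanishes on $V_L$, then its positive and negative supports form a balanced pair.

Conversely, take a balanced pair, and let $Z\supseteq V_L$ be the set of remaining nodes. We give a positive value $f_{uv}$ to each edge between different classes among $P^+,P^-,Z$. Edges between $P^+$ and $P^-$ get the value $1$. If $z\in Z$ has $p>0$ neighbors in $P^+$, each of these edges gets $1/p$, and likewise for $P^-$. For $v\in P^\pm$, let $\varphi_v=\pm\sum_uf_{uv}$.

Let $C$ be a component of the graph induced by $P^+$ or by $P^-$, and let $L_C$ be its own unweighted Laplacian. Some edge leaves $C$, so the mean of $\varphi$ on $C$ is nonzero and has the sign of the class. As $t\to\infty$, the vector
\[
x_C=(I-tL_C)^{-1}\varphi_C
\]
tends to the constant vector with that mean. Fix $t$ so large that all these vectors have the signs of their classes, and put $x=0$ on $Z$.

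Give weight $t$ to edges inside a class and weight $f_{uv}/|x_u-x_v|$ to all other edges. On each $C$ we get $(L_wx)_C=tL_Cx_C+\varphi_C=x_C$. At $z\in Z$, the contributions of $P^+$ and $P^-$ are $-1$ and $1$, or are both zero. Hence $L_wx=x$, and $x\neq0$ vanishes on $V_L$.\qed

For example, an octahedron whose leaders form a triangle has no balanced pair, although no node can force. Thus, lower bounds for SSC networks cannot assume zero forcing.

\subsection{A Necessary Condition Based on Sparsity}
\begin{lem}\label{lem:sparse}
Let $(G,V_L)$ be SSC with $|V_L|=k$.
\begin{enumerate}
\item[(a)] Let $W\subseteq V$, and let $W_0$ consist of the nodes of $W$ that are leaders or have a neighbor outside $W$. Then $e(S)\le|W_0||S|$ for all $S\subseteq W$.
\item[(b)] We have $e(S)\le k|S|$ for all $S\subseteq V$, and $|E|\le kN-\binom{k+1}2$.
\item[(c)] If $k\le2$, then $V_L$ is a zero forcing set.
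\end{enumerate}
\end{lem}
\pf Start with $Z=(V\setminus W)\cup W_0\supseteq V_L$. Call $z\in Z$ \emph{active} if $F_z=\mathcal N_z\setminus Z$ is nonempty. Initially there are at most $|W_0|$ active nodes. We enlarge $Z$ until it equals $V$, without increasing their number.

Call a family of sets \emph{colorable} if its elements can be colored with two colors so that every set receives both. If $Z\ne V$, the sets $F_z$ of the active nodes are not colorable, since a coloring of $V\setminus Z$ would give a balanced pair. Choose a minimal set $Y$ of active nodes for which $(F_z)_{z\in Y}$ is not colorable, and let $X=\bigcup_{z\in Y}F_z$. We need two standard properties of such a family.

First, $|X|\le|Y|$. This is Seymour's theorem \cite{Seymour}, whose argument we recall. If $|X|>|Y|$, some nonzero $x\in\mathbb R^X$ sums to zero on each $F_z$, $z\in Y$. Coloring the support of $x$ by sign handles all sets that meet it. The other sets form a proper subfamily, which can be colored off the support. This is a contradiction.

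Second, for $z_0\in Y$ and $u\in F_{z_0}$, there is $z(u)\in Y$ with $F_{z(u)}\cap F_{z_0}=\{u\}$. If $|F_{z_0}|=1$, take $z(u)=z_0$. Otherwise, color the family without $F_{z_0}$, which leaves $F_{z_0}$ monochromatic, and flip the color of $u$. Some other set must become monochromatic, and it meets $F_{z_0}$ exactly in $u$.

Now add $X$ to $Z$. All nodes of $Y$ become inactive, so the number of active nodes does not increase.

To count edges, fix $X'\subseteq X$ of size $t$, and let $s=|F_{z_0}\cap X'|$ be the largest such intersection size over $z_0\in Y$. The $s$ distinct nodes $z(u)$, $u\in F_{z_0}\cap X'$, are each nonadjacent to at least $s-1$ nodes of $X'$. The other $|Y|-s\ge t-s$ nodes of $Y$ are each nonadjacent to at least $t-s$. Therefore the number of nonadjacent pairs between $Y$ and $X'$ is at least
\[
s(s-1)+(t-s)^2=\binom t2+\frac{(2s-t)(2s-t-1)}2\ge\binom t2\ge e(X').
\]
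So the edges inside $X'$ and the edges from $X'$ to the old set $Z$ together number at most $|W_0|t$. Taking $X'=X\cap S$ at every step gives
\[
e(S)\le\binom{|S\cap W_0|}2+|W_0|\,|S\setminus W_0|.
\]
This proves (a), and the choice $W=V$ proves (b).

For (c), again take $W=V$, so that $|X|\le|Y|\le2$ at every step. If no $F_z$ with $z\in Y$ were a singleton, all would equal the same two-element set, and the family would be colorable. By minimality $|Y|=|X|=1$, so every step is a force.\qed

The bound on $|E|$ is attained by the graphs of \cite{PSA}.

\section{Exact Numbers of Leaders in Extremal Networks}\label{sec:exact}
A \emph{clique chain} of diameter $D$ consists of nonempty cliques $V_0,\dots,V_D$, with consecutive cliques joined.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(a)] Every clique chain $G\in\mathbb G(N,D)$ has $k_{min}(G)=N-D$.
\item[(b)] If $2\le D\le N-2$, then $k_{min}(N,D)=2$ and $K(N,D,2)\le N^2+ND^2$.
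\end{enumerate}
\end{theorem}
\pf (a) Suppose there are more than $D$ followers. If two of them, $u$ and $v$, lie in one clique, then $\{u\},\{v\}$ is a balanced pair. Otherwise each clique has exactly one follower, and we place these alternately in $P^+$ and $P^-$. Each leader is adjacent to the followers of its own clique and of a neighboring clique, so this pair is balanced. By Lemma~\ref{lem:bal}, at least $N-D$ leaders are needed. For sufficiency, leave one follower in each of $V_1,\dots,V_D$, as in \cite{ASYA}. These followers are forced in order.

(b) By Lemma~\ref{lem:sparse}(c), one leader suffices only for a path. Now take a path $y_1,\dots,y_{N-1}$ and a node $g$ adjacent to $y_1,\dots,y_{N-D+1}$. Since $N-D+1\ge3$, this graph has diameter $D$. The set $\{g,y_1\}$ is zero forcing. Pairs within $\{g\}\cup\mathcal N_g$ are at distance at most $2$, and there are at most $ND$ other pairs. Summing distances gives the bound on $K_f$.\qed

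\section{Maximally Robust Networks for a Given Number of Leaders}\label{sec:main}
We now state our main result.

\begin{theorem}\label{thm:main}
Let $2\le D\le N-2$, $2\le k\le N$ and $\rho=N/(kD)$.
\begin{enumerate}
\item[(a)] If $k\ge3$, then
\begin{equation}\label{eq:main}
K(N,D,k)\asymp \frac{N^2}{k}+\frac{ND^2}{k\ln(2+\rho)}+D^3+ND\,\psi\!\left(\frac{k}{D^2}\right).
\end{equation}
\item[(b)] $K(N,D,2)\asymp N^2+ND^2$.
\item[(c)] If $k\to\infty$ and $\rho\to\infty$, then, uniformly in $D$,
\[
K(N,D,k)=(1+o(1))\frac N{2k}\left(N+\frac{D^2}{\ln\rho}\right).
\]
\end{enumerate}
\end{theorem}

We prove the lower bounds in Section~\ref{sec:lower}, give the constructions in Sections~\ref{sec:few} and~\ref{sec:many}, and combine them in Section~\ref{sec:proof}.

\subsection{Lower Bounds}\label{sec:lower}
Fix $G\in\mathbb G(N,D)$ and at most $k$ leaders that make it SSC. Let $V_0,\dots,V_D$ be the distance layers from a node of eccentricity $D$. Put $n_i=|V_i|$, with $n_{-1}=n_{D+1}=0$. Let $S_i=\sum_{j\le i}n_j$ and $T_i=N-S_i$. Let $e_i\le n_in_{i+1}$ be the number of edges between $V_i$ and $V_{i+1}$, and define
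\[
\Phi=\sum_{i=0}^{D-1}\frac{S_iT_i}{e_i}.
\]
For clique chains, this sum is one part of the formula for $K_f$ in \cite{Ellens}. The first lemma combines sparsity with a degree bound of the kind in \cite{ZT} and a cut bound of Nash-Williams type \cite{LP}.

\begin{lem}\label{lem:basic}
We have
\begin{align}
K_f&\ge\frac N4\sum_v\frac1{\deg v}\ge\frac{N^2}{8k},\label{eq:deg}\\
K_f&\ge\Phi+\frac{(N-D-1)^2}{2k}.\label{eq:cut}
\end{align}
\end{lem}
\pf Lemma~\ref{lem:sparse} gives $\tr L=\sum_v\deg v\le2kN$. For $x\perp\one$, the Cauchy--Schwarz inequality gives $(x^TL^+x)(x^TLx)\ge\|x\|^4$. With $x=\one_v-\one/N$ this yields $L^+_{vv}\ge1/(4\deg v)$, and \eqref{eq:deg} follows.

For $0\le i<D$, let $f_i$ be the indicator of $V_0\cup\dots\cup V_i$ minus $(S_i/N)\one$. Then $\|f_i\|^2=S_iT_i/N$, $f_i^TLf_i=e_i$, and $f_i^TLf_j=0$ for $i\ne j$. Bessel's inequality for $L^+x$, in the inner product defined by $L$ on $\one^\perp$, gives
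\[
x^TL^+x\ge\sum_i(f_i^Tx)^2/e_i\qquad(x\perp\one).
\]
Hence an orthonormal basis of the span of the $f_i$ contributes at least $\Phi/N$ to $\tr L^+$. Extend it to an orthonormal basis of $\one^\perp$. The $N-D-1$ new vectors contribute at least $\sum_x1/(x^TLx)\ge(N-D-1)^2/\tr L$.\qed

Next, we show that a long stretch of small layers is costly.

\begin{lem}\label{lem:thin}
Let $J\subseteq\{0,\dots,D-1\}$, and suppose that $\bigcup_{i\in J}(V_i\cup V_{i+1})$ has at most $M$ nodes, where $M>0$. Then $\Phi\ge N|J|^3/(256M)$. In particular, $K_f\ge D^3/256$.
\end{lem}
\pf After reversing the order of the layers if necessary, the set $J'=\{i\in J:T_i\ge N/2\}$ has at least $|J|/2$ elements. Let $s_i\le S_i$ count the nodes of the given union in layers up to $i$. For $i\in J$,
\[
\sqrt{\frac{e_i}{S_i}}\le\sqrt{\frac{n_in_{i+1}}{s_i}}\le\frac{n_i}{2\sqrt{s_i}}+\frac{\sqrt2\,n_{i+1}}{\sqrt{s_{i+1}}}.
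\]
If $n_{i+1}\le s_i$, this follows from the arithmetic--geometric mean inequality and $s_{i+1}\le2s_i$. Otherwise it follows from $n_i\le s_i$ and $s_{i+1}\le2n_{i+1}$.

The sum of $n_i/\sqrt{s_i}$ over the layers of the union is at most $\int_0^Mx^{-1/2}dx=2\sqrt M$. Thus $\sum_{i\in J'}\sqrt{e_i/S_i}\le4\sqrt M$, and H\"older's inequality gives $\sum_{i\in J'}S_i/e_i\ge|J'|^3/(16M)$. Multiplying by $N/2$ proves the first claim. For the second, take all indices and $M=N$.\qed

\begin{lem}\label{lem:log}
As $\rho\to\infty$, uniformly in the other parameters,
\[
K_f\ge(1-o(1))\frac N{2k}\left(N+\frac{D^2}{\ln\rho}\right).
\]
\end{lem}
\pf Put $\Lambda=\ln\rho$. Since $N\ge\rho D$, the last term of \eqref{eq:cut} is $(1-o(1))N^2/(2k)$. This suffices if $D<N^{1/4}$. For $D\ge N^{1/4}$, we show that $\Phi\ge(1-o(1))ND^2/(2k\Lambda)$.

Let $J$ be the set of $i\in\{0,\dots,D-1\}$ with $S_{i+1}\le kD$ or $T_{i-1}\le kD$. If $|J|\ge(256/\Lambda)^{1/3}D$, then Lemma~\ref{lem:thin} with $M=2kD$ gives the claim. We may therefore assume $|J|=o(D)$.

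Put $\eta=N^{-1/8}$, and let $I$ consist of the indices in $\{0,\dots,D-1\}\setminus J$ with $S_{i+1}\le(1+\eta)S_i$ and $T_{i-1}\le(1+\eta)T_i$. These two conditions exclude at most $2\ln N/\ln(1+\eta)=o(D)$ indices. Hence $|I|=(1-o(1))D$.

By Lemma~\ref{lem:sparse}(b), $\sum_{i:S_{i+1}\le x}e_i\le kx$ for every $x>0$. Using $1/s=1/N+\int_s^Nx^{-2}dx$, we obtain
\[
\sum_{i\in I}\frac{e_i}{S_{i+1}}\le k+\int_{kD}^N\frac{kx}{x^2}\,dx=k(1+\Lambda).
\]
The same bound holds with $T_{i-1}$ in place of $S_{i+1}$. Consequently,
\[
\sum_{i\in I}\frac{e_i}{S_iT_i}=\frac1N\sum_{i\in I}\left(\frac{e_i}{S_i}+\frac{e_i}{T_i}\right)\le\frac{2(1+\eta)k(1+\Lambda)}N.
\]
By the Cauchy--Schwarz inequality, $\Phi\ge N|I|^2/(2(1+\eta)k(1+\Lambda))$.\qed

The last term of \eqref{eq:main} has a different origin. The degree sum in \eqref{eq:deg} can be much smaller than $D$ only if the layer sizes change rapidly, and high peaks in these sizes need leaders of their own.

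\begin{lem}\label{lem:psi}
There is an absolute constant $c>0$ such that $K_f\ge cND\psi(k/D^2)$.
\end{lem}
\pf Put $\tau=K_f/N$. We may assume $\tau<D/48$. Let $\tau_i=\sum_{v\in V_i}1/\deg v$. By \eqref{eq:deg} and the layer structure,
\begin{equation}\label{eq:taui}
\sum_i\tau_i\le4\tau,\qquad \tau_i\ge\frac{n_i}{3\max(n_{i-1},n_i,n_{i+1})}.
\end{equation}
For $\theta>0$, a \emph{$\theta$-block} is a maximal interval of indices with $n_i>\theta$. Let $\beta(\theta)$ be the number of these blocks. A largest layer of a block has $\tau_i\ge1/3$, so $\beta(\theta)\le12\tau$.

Set $\theta_0=D^2/(2^{15}\tau)$ and $g_i=\ln\max(n_i,\theta_0)$. Counting the crossings of each threshold gives
\[
\Delta:=\sum_{i=-1}^{D}|g_{i+1}-g_i|=2\int_{\theta_0}^\infty\beta(\theta)\frac{d\theta}\theta.
\]
We estimate $\Delta$ from both sides.

Let $J$ be the set of $i\in\{0,\dots,D-1\}$ with $n_i,n_{i+1}\le\theta_0$. Lemma~\ref{lem:thin} with $M=2D\theta_0$ gives $|J|\le D/4$. Any other such index with $n_i\le\theta_0$ immediately precedes a $\theta_0$-block. Thus at least $D-D/4-12\tau\ge D/2$ indices have $n_i>\theta_0$. For each of them, \eqref{eq:taui} gives
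\[
\tau_i\ge\tfrac13\exp(-|g_i-g_{i-1}|-|g_{i+1}-g_i|).
\]
Jensen's inequality yields $4\tau\ge(D/6)\exp(-4\Delta/D)$. With $y=D/(24\tau)>2$, this says
\begin{equation}\label{eq:var}
\Delta\ge6\tau\,y\ln y.
\end{equation}

For the upper estimate, put $\theta_1=k/\tau$ and $\ln_+x=\max(\ln x,0)$. Thresholds in $[\theta_0,\theta_1]$, if there are any, contribute at most $12\tau\ln_+(2^{15}k/D^2)$ to the integral. At most $k/\theta$ blocks contain $\theta$ or more leaders. Such blocks contribute at most $\int_{\theta_1}^\infty k\theta^{-2}d\theta=\tau$ above $\theta_1$.

Now consider a $\theta$-block with fewer than $\theta$ leaders, and let $V_i$ be a largest layer in it. Apply Lemma~\ref{lem:sparse}(a) to the union $W$ of its layers and the adjacent layers. Here $|W_0|\le3\theta$, so $e(V_{i-1}\cup V_i\cup V_{i+1})\le9\theta n_i$. The degrees in $V_i$ therefore sum to at most $18\theta n_i$, and $\tau_i\ge n_i/(18\theta)$. Hence a given layer $V_i$ can play this role only for $n_i/(18\tau_i)\le\theta<n_i$. All such blocks contribute at most $\sum_i\ln_+(18\tau_i)\le72\tau$.

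Thus $\Delta=O(\tau\lambda)$, where $\lambda=\ln(16+k/D^2)$. By \eqref{eq:var}, $y\ln y=O(\lambda)$, so $y=O(\lambda/\ln\lambda)$. This is the claim.\qed

\begin{lem}\label{lem:two}
If $k=2$, then $K_f\ge ND^2/192$.
\end{lem}
\pf By Lemma~\ref{lem:sparse}(c), $G$ is outerplanar. For disjoint node sets $A$ and $B$, let $\con(A,B)$ be their effective conductance. It is the least energy $\sum_{uv\in E}(f(u)-f(v))^2$ of a potential $f:V\to[0,1]$ equal to $1$ on $A$ and $0$ on $B$. If $f_{ab}$ is optimal for the nodes $a,b$, then the potential $\max_{a\in A}\min_{b\in B}f_{ab}$ shows that $\con(A,B)\le\sum_{a\in A,\,b\in B}\con(a,b)$.

We first show that $\con(a,b)\le6$ for distinct nodes. Adding edges cannot decrease conductance, so it suffices to consider a triangulated polygon. An edge together with everything on one side of it has conductance at most $2$ between its ends. This follows by induction, since the edge is either alone or in parallel with two smaller such pieces in series. Using both sides, adjacent nodes have conductance at most $3$. If $a,b$ are nonadjacent, then two neighbors $x,y$ of $a$ separate $a$ from $b$, so $\con(a,b)\le\con(a,\{x,y\})\le6$.

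Return to $G$ and let $d(u,v)=t\ge1$. For $0\le i<t$, let $Y_i$ be the component containing $v$ among the nodes at distance more than $i$ from $u$. Let $\Gamma_i$ be the set of nodes outside $Y_i$ that are adjacent to it. These nodes are at distance $i$ from $u$. Set $Y_t=\emptyset$ and $\Gamma_t=\{v\}$. We have $\Gamma_0=\{u\}$ and $Y_{i+1}\cup\Gamma_{i+1}\subseteq Y_i$. Also $|\Gamma_i|\le2$ for $0<i<t$. Otherwise, contracting $Y_i$ and the ball of radius $i-1$ about $u$ would give a $K_{2,3}$ minor, which no outerplanar graph has.

Thus $\con(\Gamma_i,\Gamma_{i+1})\le24$. An optimal potential $f_i$ can be taken to be $1$ outside $Y_i$ and $0$ on $Y_{i+1}\cup\Gamma_{i+1}$. On each edge, at most one $f_i$ is nonconstant. Hence $\sum_if_i$ drops by $t$ from $u$ to $v$ and has energy at most $24t$, which gives $R(u,v)\ge t/24$.

Finally, let $p_0,\dots,p_D$ be a shortest path of length $D$. For every $u$, the triangle inequality gives $\sum_jd(u,p_j)\ge\frac12\sum_j|D-2j|\ge D^2/4$. The distances over unordered pairs therefore sum to at least $ND^2/8$.\qed

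\subsection{Upper Bound for Few Leaders}\label{sec:few}
\begin{lem}\label{lem:few}
Let $D\ge2$ and $h\ge b\ge1$ be integers, and put $\kappa=2h+1$ and $r=\kappa-b$. Suppose that $\rho'=N/(\kappa D)\ge100$, and put $\sigma=\ln(\rho'/\ln\rho')$. Then some $G\in\mathbb G(N,D)$ has a zero forcing set of size $\kappa$ and satisfies
\begin{equation}\label{eq:few}
\frac{K_f(G)}N\le\frac N{2r}\Big(1+\frac1b\Big)+\frac r{2b}+\frac{2N}{h\ln\rho'}+\frac{D^2}{4h\sigma}\Big(1+\frac{16}\sigma\Big)+68.
\end{equation}
\end{lem}
\pf The graph consists of a core, which holds most nodes, and two tails that taper geometrically.

\subsubsection*{Graph Construction}
The core has a clique $U$ of size $b$, joined to nodes $y_1,\dots,y_m$. Distinct nodes $y_i,y_j$ are adjacent when $|i-j|\le r$. The two \emph{ports} are $U\cup\{y_1,\dots,y_r\}$ and $U\cup\{y_{m-r+1},\dots,y_m\}$. We attach a tail of depth $\lfloor D/2\rfloor$ to the first port and one of depth $\lceil D/2\rceil$ to the second.

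For a tail of depth $d$, let $q=\lfloor(d-1)/2\rfloor\le D/4$. Split its port into $A_0,B_0,C_0$, of sizes $h,h,1$, with $U\subseteq A_0$. The subscript of a set $A_i$, $B_i$ or $C_i$ is its \emph{level}.
\begin{itemize}
\item For $1\le i\le2q$, add sets $A_i$ and $B_i$ of $h$ nodes each. Connect $A_i$ to $A_{i-1}$ and $B_i$ to $B_{i-1}$ by perfect matchings.
\item Add sets $C_1,\dots,C_d$. For $1\le j\le q$, the set $C_{2j-1}$ has $m_j=\lceil he^{\sigma(q-j)/q}\rceil$ nodes. Every other $C_i$ has one node. Add a path that starts at $C_0$ and visits all of $C_1$, then all of $C_2$, and so on.
\item For $0\le j\le q$, the \emph{hub} $H_j$ is $A_{2j}$ if $j$ is even and $B_{2j}$ if $j$ is odd. Join $H_j$ to all newly added nodes of levels $2j-1,2j,2j+1$ whose letter differs from that of $H_j$.
\end{itemize}
Each tail has at most $q(he^\sigma+2\kappa)+2$ new nodes. The two tails together have at most
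\begin{equation}\label{eq:size}
\kappa D(e^\sigma/4+2)\le N/\ln\rho'\le N/4.
\end{equation}
Choose $m$ so that the graph has $N$ nodes. Since $N\ge200\kappa$, we have $m>2r$.

\subsubsection*{Controllability}
We sweep a tail from its port, moving tokens along the matchings and the path. In phase $j=0,\dots,q$, the tokens on $H_j$ stay in place. The other group of $h$ tokens first advances to level $\min(2j+2,2q)$. The path token then advances to the last node of $C_{2j+1}$. After phase $q$, it moves to $C_d$ if $d=2q+2$.

For $j<q$, both $H_j$ and $H_{j+1}$ are occupied while $C_{2j+1}$ is traversed. Every other node joined to a hub $H_j$ is visited during phase $j$. So this is a sweep of the tail.

To sweep $G$, run the sweep of the first tail backwards. Then move the token on $y_i$ to $y_{i+r}$ for $i=1,\dots,m-r$, and finally sweep the second tail. Lemma~\ref{lem:sweep} gives a zero forcing set of size $\kappa$.

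\subsubsection*{Diameter}
Give the core level $0$ and negate the levels of the first tail. An edge changes the level by at most one, so the two tail ends are at distance at least $D$.

Fix $g\in U$ and a tail of depth $d$, with its original levels. By induction, hub nodes and path nodes of level $i\ge1$ are at distance $i$ from $g$. Any other node of level $i\le2q$ is within distance $i+1$ of $g$, through the matchings. Thus the whole tail is within distance $d$ of $g$, and the core is within distance $1$. This bounds all distances by $D$, except possibly those within one tail.

Two distinct nodes of one tail are within distance $2d-1\le D$ unless both are at distance $d$ from $g$. In that case $d=2q+1$, and both are non-hub nodes of level $2q$ or $2q+1$. They then have a common neighbor in $H_q$. Hence the diameter is $D$.

\subsubsection*{Robustness of the Core}
We apply \eqref{eq:flow} with the clique $U$. Its own nodes contribute at most $1$ to $\sum_vR_U(v)$.

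Let $L_0$ be the Laplacian of the graph induced by $y_1,\dots,y_m$. Consider the potential that is $(L_0+bI)^{-1}\one_v$ on these nodes and $0$ on $U$. Within the core, it sends one unit from $v$ evenly to $U$, with energy $((L_0+bI)^{-1})_{vv}$. So these nodes contribute at most $\tr(L_0+bI)^{-1}$.

Put $a=2r+b$. Each eigenvalue $x\ge b$ of $L_0+bI$ satisfies
\[
\frac1x=\frac1a+\frac{a-x}{a^2}+\frac{(a-x)^2}{a^2x}.
\]
The degrees in $L_0$ lie in $[r,2r]$, and $\tr(2rI-L_0)=r(r+1)$. Hence $\tr(2rI-L_0)^2\le r^2(r+1)+2rm$. Summing over the eigenvalues gives
\begin{equation}\label{eq:core}
\tr(L_0+bI)^{-1}\le\frac m{2r}+\frac12+\frac r{2b}+\frac m{2rb}.
\end{equation}

\subsubsection*{Robustness of the Tails}
A unit spread evenly on $H_i$ can be moved evenly through $C_{2i-1}$ to $H_{i-1}$ with energy $2/(hm_i)$. From $H_0$ it can be spread over $U$ with energy at most $1/h$. We assign an index $j(v)$ and an initial flow to each new node $v$.
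\begin{itemize}
\item If $v\in H_j$, put $j(v)=j$. Send its unit evenly through $C_{2j-1}$ to $H_{j-1}$, with energy $1/m_j+1/(hm_j)$. Note that $m_j\ge h$.
\item Any other node of level at most $2q+1$ was joined to a hub. Let $H_{j(v)}$ be the first such hub, and spread the unit over it with energy $1/h$.
\item A node of level $2q+2$ first sends its unit to $C_{2q+1}$, with energy $1$, and has $j(v)=q$.
\end{itemize}
The successive stages use disjoint edges. Therefore
\[
R_U(v)\le\frac2h+\frac2h\sum_{i=1}^{j(v)}\frac1{m_i},
\]
with an extra $1$ for at most one node per tail.

For $1\le i\le q$, let $N_i$ count the nodes of the tail with $j(v)\ge i$, and put $s=q-i$. These nodes have level at least $2i-1$ and lie outside $C_{2i-1}$. Hence
\[
N_i\le(4h+1)(s+1)+2+\sum_{j>i}m_j\le8h(s+1)+\frac{hq}\sigma e^{\sigma s/q}.
\]
We have $m_i\ge he^{\sigma s/q}$, and $\sum_{s\ge0}(s+1)e^{-us}\le(1+1/u)^2$ for $u>0$. It follows that
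\[
\sum_{i=1}^q\frac{N_i}{m_i}\le\frac{q^2}\sigma+8\Big(1+\frac q\sigma\Big)^2\le\frac{D^2}{16\sigma}+16+\frac{D^2}{\sigma^2}.
\]
By \eqref{eq:size}, the two tails contribute at most
\[
\frac{2N}{h\ln\rho'}+2+\frac4h\Big(\frac{D^2}{16\sigma}+16+\frac{D^2}{\sigma^2}\Big).
\]
Adding \eqref{eq:core} and the contribution of $U$ proves \eqref{eq:few}.\qed

\subsection{Upper Bound for Many Leaders}\label{sec:many}
With many leaders, we can afford a clique chain whose clique sizes oscillate.

\begin{lem}\label{lem:many}
If $D\ge2$ and $2048D^2\le k\le N$, then some $G\in\mathbb G(N,D)$ has a zero forcing set of size at most $k$ and
\[
K_f(G)=O\big(N^2/k+ND\psi(k/D^2)\big).
\]
\end{lem}
\pf Let $\ell\ge2$ be the largest integer with $64\ell^{2\ell+1}\le k/D^2$. By maximality, $1/\ell=O(\psi(k/D^2))$. For $0\le i\le D-2$, let $a_i$ be the distance from $i$ to the nearest multiple of $2\ell$, and put $n_i=\lceil\sqrt{k\ell}\,\rceil\,\ell^{a_i}$. These sizes sum to at most $2D\sqrt{k\ell}\,\ell^\ell\le k/4$. Put $n_{D-1}=\lfloor k/2\rfloor$.

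Form a clique chain $V_0,\dots,V_{D-1}$ with these sizes. Arrange the remaining nodes in a path $V_D$, and join it to $U=V_{D-1}$. The diameter is $D$. The clique chain together with one end of the path is a zero forcing set of size at most $3k/4+1\le k$.

The nodes of $U\cup V_D$ contribute at most $1+N/|U|=O(N/k)$ to $\sum_vR_U(v)$. For $v\in V_i$ with $i\le D-2$, first spread its unit over the largest of $V_{i-1},V_i,V_{i+1}$, where $V_{-1}=\emptyset$. Call the size of that layer $n_i^*$. Then move the unit evenly, layer by layer, to $U$. The two flows have energies at most $1/n_i^*$ and $D/(k\ell)$, so
\[
R_U(v)\le\frac2{n_i^*}+\frac{2D}{k\ell}.
\]
We have $n_i/n_i^*\le1/\ell$ unless $a_i=\ell$ or $i=D-2$. There are at most $D/\ell+1$ exceptions, each with ratio at most $1$. These layers therefore contribute $O(1+D/\ell)$. The claim follows from \eqref{eq:flow} and $k\le N$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
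\subsubsection{Lower Bound}
Lemmas~\ref{lem:basic}, \ref{lem:thin} and~\ref{lem:psi} give the first, third and fourth terms of \eqref{eq:main}. Lemma~\ref{lem:log} gives the second term once $\rho$ exceeds an absolute constant. For bounded $\rho$, that term equals $\rho D^3/\ln(2+\rho)=O(D^3)$. The lower bound in (b) follows from Lemmas~\ref{lem:basic} and~\ref{lem:two}, and the one in (c) is Lemma~\ref{lem:log}.

\subsubsection{Upper Bound}
Theorem~\ref{thm:exact}(b) gives (b). It also gives (a) when $N<300D$, since then $N^2+ND^2=O(D^3)$. Lemma~\ref{lem:many} gives (a) when $k\ge2048D^2$.

In the remaining cases of (a), let $\kappa=2h+1\ge3$ be the largest odd integer not exceeding $\min(k,N/(100D))$. Apply Lemma~\ref{lem:few} with $b=h$. Since $\sigma\ge\frac12\ln\rho'$, we get
\[
K(N,D,k)=O\Big(\frac{N^2}\kappa+\frac{ND^2}{\kappa\ln\rho'}\Big).
\]
If $k\le N/(100D)$, then $\kappa\asymp k$ and $\rho'\ge\rho\ge100$, so the first two terms of \eqref{eq:main} cover this bound. Otherwise $\kappa\asymp N/D$, and the bound is $O(ND+D^3)$. This suffices because $\psi(k/D^2)\ge\psi(2048)$.

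For (c), let $\kappa=2h+1$ be the largest odd integer not exceeding $k$, and take $b=\lceil\sqrt{h+h^3/N}\,\rceil$. Since $h\to\infty$ and $h/N\to0$, we have $b\to\infty$, $b=o(h)$ and $r/b=o(N/k)$. Moreover $r\sim2h\sim k$ and $\sigma\sim\ln\rho$. Substitution in \eqref{eq:few} completes the proof.\qed

\textbf{Remark --} Every construction above has a zero forcing set of the stated size, while the lower bounds use only positive weights. Theorems~\ref{thm:exact} and~\ref{thm:main} therefore remain true if controllability is required for all nonzero real weights, with or without free diagonal entries.

\section{Comparison of Leader Budgets}\label{sec:comp}
Let $k_0=\lceil(N-1)/D\rceil$ be the budget of \cite{ASYA}, and let $K^*(N,D)=K(N,D,N)$ be the Kirchhoff index of an optimal clique chain.

\begin{cor}\label{cor:comp}
For $2\le D\le N-2$,
\begin{gather*}
K(N,D,k_0)\asymp ND+D^3,\qquad K^*(N,D)\asymp N+D^3+ND\psi(N/D^2),\\
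\frac{K(N,D,k_0)}{K^*(N,D)}\asymp\min\Big\{D,\frac1{\psi(N/D^2)}\Big\}.
\end{gather*}
\end{cor}
\pf Apply Theorem~\ref{thm:main} with $k=k_0\asymp N/D$ and with $k=N$. If $k_0=2$, then $N\asymp D$ and we use part (b). If $N\le D^2$, both quantities have order $D^3$. Otherwise, put $x=N/D^2$. Then $D^3=ND/x=O(ND\psi(x))$, so the two quantities have orders $ND$ and $N+ND\psi(x)$.\qed

For $2\le k\le k_0$, Theorem~\ref{thm:main} shows that $K(N,D,k)/K(N,D,k_0)$ lies between constant multiples of $\rho/\ln(2+\rho)$ and $\rho$. Hence $\Omega(N/D)$ leaders are necessary to come within a constant factor of $K^*$. When $D\ge\sqrt N$, $k_0$ leaders are also sufficient.

In the computations of \cite{ASYA}, the graphs with $k_0$ leaders have about twice the Kirchhoff index of the optimal clique chains. Corollary~\ref{cor:comp} shows that no constant factor holds in general, for that construction or any other. Table~\ref{tab:orders} illustrates the two behaviors.

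\begin{table}[h]
\centering
\caption{Order of $K(N,D,k)$ as $N\to\infty$, from Theorem~\ref{thm:main}.}
\label{tab:orders}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $k=2$ & $k=3$ & $k=k_0$ & $k=N$\\ \hline
$D=\lfloor N^{1/3}\rfloor$ & $N^2$ & $N^2$ & $N^{4/3}$ & $N^{4/3}\ln\ln N/\ln N$\\ \hline
$D=\lfloor N^{2/3}\rfloor$ & $N^{7/3}$ & $N^{7/3}/\ln N$ & $N^2$ & $N^2$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
For every diameter $2\le D\le N-2$, some network is strong structurally controllable with two leaders, so additional leaders serve to buy robustness. We have determined how much they buy, up to constant factors for every budget, and asymptotically when both $k$ and $N/(kD)$ grow. The leading constant when either of these quantities stays bounded is not determined here. In particular, at the budget $\lceil(N-1)/D\rceil$ of \cite{ASYA}, we have found the optimal order of the Kirchhoff index but not the exact minimizers.

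\end{document}
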